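\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathrm{RP}}
\newcommand{\ORD}{\mathrm{ORD}}
\newcommand{\BIC}{\mathrm{BIC}}
\newcommand{\BURN}{\mathrm{BURN}}
\newcommand{\cD}{\mathcal{D}}

\title{Near-Optimality of Random Priority in the Assignment Problem\\
with Independent and Correlated Regular Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The assignment problem asks how to allocate $n$ items to $n$ self-interested agents without money. Average-case analyses of the standard mechanism, \emph{Random Priority}, compare it with the optimal matching. When good items are scarce, that comparison does not reveal whether another mechanism would do better. We compare Random Priority with the best Bayesian mechanism designed for the prior, for agents who draw their valuations independently from a common distribution.

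If the values of different items are independent and have monotone hazard rates, then Random Priority is a $20$-approximation, however much the items differ, and even if the competing mechanism may burn money. It is also \emph{asymptotically optimal} as soon as no single item dominates: the ratio is $1+O(\log\log K/\log K)$, where $K$ is the sum of the items' mean values divided by the largest mean. This rate is tight.

For correlated values, the worst ratio over log-concave priors is $\Theta(\log\log n)$. Over a class of regular priors with tail exponent $1/\lambda>1$, it is $\Theta(\log^{\lambda}n)$ against mechanisms that do not burn money. On each of these priors, Random Priority is within a constant factor, depending only on the tail exponent, of the best truthful ordinal mechanism.
\end{abstract}

\section{Introduction}
A mechanism can lose welfare because it is badly designed, or because incentives make the loss unavoidable. An approximation ratio measured against the optimal allocation does not separate these two causes. Yet only the first is a reason to replace the mechanism.

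In the \emph{assignment problem}, $n$ agents have private values for $n$ items, and each agent can receive one item. \emph{Random Priority} orders the agents at random and lets each take her favorite remaining item. It is truthful, anonymous and ex-post Pareto efficient, but it ignores the intensity of preferences. Pseudo-markets \cite{HZ}, the Boston mechanism \cite{ACY} and costly signals such as waiting \cite{HR} can all make use of intensities. How much is lost by using Random Priority in their place?

In the worst case over unit-range valuations, Random Priority has ratio $\Theta(\sqrt n)$, and no truthful mechanism has a smaller order \cite{FFZ}. Deng, Gao and Zhang \cite{DGZ} obtained a constant average-case ratio for uniform values. Gao and Zhang \cite{GZ} proved the asymptotic bound $1/\mu$ for i.i.d.\ values in $[0,1]$ with mean $\mu$. For independent non-identical values they obtained a constant, provided that the average mean is bounded away from zero and a variance condition holds. They asked for tighter bounds and for an analysis of correlated domains.

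Their condition on the means says that a constant fraction of the items are good. It cannot simply be removed. Suppose that $K$ items have independent standard exponential values and the others are worthless. Random Priority obtains at most $KH_K$, where $H_K$ is the harmonic number, and the optimal matching obtains at least $KH_{\lfloor n/K\rfloor}$. For $K=\lceil\ln n\rceil$ the ratio is unbounded. We shall see that incentives force almost all of this loss.

We therefore use as the benchmark the highest expected welfare in any Bayes--Nash equilibrium of any mechanism that knows the prior. We assume throughout that the agents' valuation vectors are independent draws from one distribution. We assume no symmetry among the items and no normalization. Our results are as follows.
\begin{itemize}
\item For independent values with monotone hazard rates, Random Priority is within a factor $20$ of the benchmark, even when money burning is allowed. If no item carries more than a $1/K$ share of the total mean value, the factor is $1+O(\log\log K/\log K)$, uniformly in $n$. This rate is tight (Theorems \ref{thm:ind} and \ref{thm:rate}).
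\item For correlated values with a log-concave joint distribution, the factor is $O(\log\log n)$, again with money burning allowed. For $0<\lambda<1$ we define a class $\cD_\lambda$ of regular priors, which permits correlation and tails of order $t^{-1/\lambda}$. There the factor is $O(\log^\lambda n)$ against mechanisms without money burning. Both bounds are tight (Theorems \ref{thm:cor} and \ref{thm:lower}).
\item On each of these priors, no truthful ordinal mechanism beats Random Priority by more than a constant factor. The constant is $16$ for log-concave priors, and depends only on $\lambda$ for $\cD_\lambda$ (Theorem \ref{thm:ord}).
\end{itemize}
The second and third results together determine the order of the largest gain from eliciting cardinal information in these domains.

The upper bounds for cardinal mechanisms share one idea. Suppose that a random valuation is likely to lie in the box $\prod_j[0,w_j]$. We show that, on regular priors, no incentive compatible mechanism obtains much more than $\sum_jw_j$. The optimal matching exploits the rare agents far outside the box, and a mechanism cannot profit much from them. We then construct a box whose side lengths are paid for by the successive picks of Random Priority.

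\subsection{Related Work}
The problem originates with Hylland and Zeckhauser \cite{HZ}. Zhou \cite{Zhou} showed that truthfulness, symmetry and ex-ante efficiency are incompatible. On worst-case profiles, ordinal mechanisms can lose a linear factor against the Nash bargaining solution \cite{ACGH}. Ashlagi and Shi \cite{AS} characterize optimal cardinal and ordinal mechanisms with a continuum of agents.

Several papers besides \cite{DGZ,GZ} compare mechanisms with the optimal matching on random inputs. Che and Tercieux \cite{CT} show that Pareto efficient mechanisms approach it in large markets with bounded common and idiosyncratic components drawn from fixed distributions. Caragiannis, Gkatzelis and Homrighausen \cite{CGH} obtain the optimal ordinal ratio $e/(e-1)$. They allow agent-specific priors, but require every item to be equally likely to be an agent's favorite. Neither setting contains the example above.

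The closest results concern money burning. For identical items and i.i.d.\ values with monotone hazard rate, Hartline and Roughgarden \cite{HR} show that a lottery is optimal. Theorem \ref{thm:ind} is an approximate multidimensional counterpart. Noda and Okada \cite{NO} characterize when serial dictatorship is optimal in a continuum market with symmetric, i.i.d.\ items, and study large-variety limits. They examine finite and correlated markets numerically. Logarithmic approximations to first-best welfare appear in \cite{GL,ESS}. Goldner, Lundy and Tsilivis \cite{GLT} obtain constant approximations to optimal consumer utility using free lotteries and item prices. To our knowledge, the near-optimality of Random Priority itself for asymmetric items is new, as are the tight bounds under correlation.

The model of i.i.d.\ agents with asymmetric items is standard in prior-independent revenue maximization \cite{RTY}. Our splitting of valuations at a box is inspired by the core--tail decomposition of Li and Yao \cite{LY}. The class $\cD_0$ and its closure properties are due to Block and Savits \cite{BS}.

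\section{Preliminaries}
An instance is a matrix $A=[a_{ij}]_{n\times n}$, where $a_{ij}\ge0$ is the value of agent $i$ for item $j$. The rows are independent draws from a distribution $D$ on $\R_+^n$, and $v$ denotes one such draw. The means $\mu_j=\E v_j$ are finite and not all zero. We number the items so that $\mu_1\ge\dots\ge\mu_n$, and put
\[
M=\sum_j\mu_j,\qquad K=M/\mu_1 .
\]
Ties in preferences are broken in a fixed order. Vector inequalities and positive parts are coordinatewise, $|w|=\sum_jw_j$, and $\log$ has base $2$.

A mechanism maps reports to a nonnegative matrix whose row and column sums are at most one, that is, to a lottery over partial matchings. It is \emph{truthful} if honest reporting maximizes each agent's expected utility whatever the others report. It is \emph{Bayesian incentive compatible} (BIC) if this holds on the support of $D$, in expectation over honest reports of the others. A \emph{money-burning} mechanism may also impose nonnegative charges, which are subtracted from both utility and welfare. An \emph{ordinal} mechanism has no charges and receives only strict rankings. It is truthful if, for every valuation in $\R_+^n$, each ranking consistent with that valuation is a dominant strategy.

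Let $\RP(D)$ be the expected welfare of Random Priority. Let $\ORD(D)$, $\BIC(D)$ and $\BURN(D)$ be the suprema of expected welfare over truthful ordinal mechanisms, BIC mechanisms without charges, and BIC money-burning mechanisms, respectively. These mechanisms may depend on $D$. Omitting the argument, we have
\[
\RP\le\ORD\le\BIC\le\BURN .
\]
By the revelation principle, the last two quantities also bound the welfare in Bayes--Nash equilibria of non-truthful mechanisms.

We next define the priors. For $0<\lambda<1$ and $0<q\le1$, let
\[
\phi_\lambda(q)=\frac{q^{-\lambda}-1}{\lambda},\qquad \phi_0(q)=\ln\frac1q ,
\]
and set $\phi_\lambda(0)=\phi_0(0)=\infty$. These functions are decreasing, and $\phi_\lambda\ge\phi_0$. An \emph{upper set} is a relatively open set $G\subseteq\R_+^n$ such that $z\in G$ and $z'\ge z$ imply $z'\in G$. For $0\le\lambda<1$, the class $\cD_\lambda$ consists of the distributions satisfying
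\begin{equation}\label{eq:class}
\phi_\lambda\big(\Pr\{v\in cG\}\big)\ \ge\ c\,\phi_\lambda\big(\Pr\{v\in G\}\big)
\qquad\text{for all upper sets $G$ and all $c\ge1$.}
\end{equation}
For $\lambda=0$ this reads $\Pr\{v\in cG\}\le\Pr\{v\in G\}^c$.

In one dimension, \eqref{eq:class} says that $\phi_\lambda(\Pr\{v>t\})/t$ is nondecreasing for $t>0$. It holds whenever $t\mapsto\phi_\lambda(\Pr\{v\ge t\})$ is convex, because this function vanishes at $0$. For $\lambda=0$, convexity is the \emph{monotone hazard rate} condition, satisfied for example by constant, uniform and exponential values. For $\lambda>0$, it is the $(1-\lambda)$-strong regularity of \cite{CR}. Multivariate examples are given in Lemma \ref{lem:class}.

Three lemmas are used throughout. The first records the tail bounds implied by \eqref{eq:class}.

\begin{lemma}\label{lem:tail}
Let $D\in\cD_\lambda$, and let $N:\R_+^n\to\R_+$ be continuous, nondecreasing and positively homogeneous. Write $N=N(v)$.
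\begin{enumerate}
\item[(a)] For $0<q\le1/2$, we have $\Pr\{N>3\phi_\lambda(q)\,\E N\}\le q$.
\item[(b)] If $m$ is a median of $N$, then $\E N\le3m/(1-\lambda)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\Pr\{N>m\}\le1/2$, then \eqref{eq:class} gives $\Pr\{N>cm\}\le\phi_\lambda^{-1}(c\ln2)$ for $c\ge1$. For (a), take $m=2\E N$ and $c=\phi_\lambda(q)/\ln2$. For (b), integrate over $c$ and use $\int_0^\infty\phi_\lambda^{-1}(t)\,dt=1/(1-\lambda)$. This gives $\E N\le m+m/((1-\lambda)\ln2)$.
\end{proof}

The second lemma bounds Random Priority from below. For integers $t\ge0$, define
\[
g(t)=\min_{|S|\le t}\ \E\max_{j\notin S}v_j ,
\]
and let $S_t$ attain the minimum. For $t\ge n$ we take $S_t=[n]$ and $g(t)=0$. The function $g$ is nonincreasing.

\begin{lemma}\label{lem:rp}
For every prior, $\RP\ge\sum_{t\ge0}g(t)\ge M$.
\end{lemma}
\begin{proof}
The $t$ items taken before position $t+1$ are independent of the valuation of the agent in that position. Her expected value is therefore at least $g(t)$. Moreover $g(t)\ge\mu_{t+1}$ for $t<n$.
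\end{proof}

The third lemma contains all that we need from Bayesian incentive compatibility.

\begin{lemma}\label{lem:menu}
For every BIC money-burning mechanism there are a continuous nondecreasing function $U:\R_+^n\to\R_+$ with $U(0)=0$, and a vector $x(v)\ge0$ with $\E x_j(v)\le1$ for all $j$, such that the following holds. The expected welfare is at most $\E U(v)<\infty$, and for every $w\in\R_+^n$,
\begin{equation}\label{eq:menu}
U(v)\le w\cdot x(v)+U\big((v-w)_+\big)\qquad\text{almost surely.}
\end{equation}
If there are no charges, $U$ is positively homogeneous.
\end{lemma}
\begin{proof}
Let $x^i(y)$ and $p^i(y)\ge0$ be the expected allocation and charge of agent $i$ when she reports $y$. With $y$ ranging over the support of $D$, put
\[
u_i(z)=\max\Big\{0,\ \sup_y\,\big(z\cdot x^i(y)-p^i(y)\big)\Big\}.
\]
This function is Lipschitz and nondecreasing, and $u_i(z)\le\max_jz_j$. Without charges it is homogeneous. By incentive compatibility, $u_i(v)$ is the positive part of the truthful utility $v\cdot x^i(v)-p^i(v)$. Since $v\le w+(v-w)_+$, we get $u_i(v)\le w\cdot x^i(v)+u_i((v-w)_+)$.

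Now take $U=\sum_iu_i$ and $x=\sum_ix^i$. All agents have prior $D$, so $\E x_j(v)$ is the probability that item $j$ is allocated.
\end{proof}

\section{Independent Random Values with Item-Specific Distributions}
In this section $v_1,\dots,v_n$ are independent and each has a distribution in $\cD_0$. We first bound every mechanism by a box.

\begin{lemma}\label{lem:boxind}
If $w\in\R_+^n$ and $\delta=\Pr\{v\not\le w\}<1$, then $\BURN\le|w|/(1-\delta)$.
\end{lemma}
\begin{proof}
Since $-\ln\Pr\{v_j>t\}/t$ is nondecreasing, we have the classical ``new better than used'' inequality
\[
\Pr\{v_j>w_j+t\}\le\Pr\{v_j>w_j\}\Pr\{v_j>t\}\qquad(t\ge0).
\]
Thus $(v_j-w_j)_+$ is stochastically dominated by $\beta_jv_j$, where the $\beta_j$ are Bernoulli variables with means $\Pr\{v_j>w_j\}$, independent of each other and of $v$. The coordinates are independent, $U$ is nondecreasing and $U(0)=0$. Hence
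\[
\E U\big((v-w)_+\big)\le\E U(\beta_1v_1,\dots,\beta_nv_n)\le\Pr\{\beta\ne0\}\,\E U(v)=\delta\,\E U(v).
\]
Taking expectations in \eqref{eq:menu} gives $\E U(v)\le|w|+\delta\,\E U(v)$.
\end{proof}

Next we show that, in aggregate, Random Priority collects from item $j$ roughly the value that $v_j$ exceeds with probability $1/j$. Let
\[
J_l=\{j\in[n]:2^l\le j<2^{l+1}\},\qquad q_l=l^52^{-l}.
\]
For large $l$ and $j\in J_l$, define $b_j=\min\{b\ge0:\Pr\{v_j>b\}\le q_l\}$.

\begin{lemma}\label{lem:quantile}
For every integer $\ell$ larger than an absolute constant,
$\sum_{j\ge2^\ell}b_j\le(1+O(\ell^{-2}))\,\RP$.
\end{lemma}
\begin{proof}
Put $r_l=2^l/l^4$. For $\tau\ge0$, let
\[
Z_l(\tau)=|\{j\in J_l:b_j>\tau\}|,\qquad Z(\tau)=\sum_{l\ge\ell}\big(Z_l(\tau)-r_l\big)_+ .
\]
Suppose that fewer than $Z(\tau)$ items have been taken. Then some $J_l$ with $l\ge\ell$ still contains more than $r_l$ items with $b_j>\tau$. The next agent values each of them above $\tau$ with probability greater than $q_l$, independently. So she obtains more than $\tau$ with probability at least $1-e^{-q_lr_l}\ge1-e^{-\ell}$. This applies to each of the first $\lceil Z(\tau)\rceil$ agents. Integrating over $\tau$, we obtain
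\[
\frac{\RP}{1-e^{-\ell}}\ \ge\ \int_0^\infty Z(\tau)\,d\tau\ \ge\ \sum_{l\ge\ell:\,J_l\neq\emptyset}\Big(\sum_{j\in J_l}b_j-r_l\max_{j\in J_l}b_j\Big).
\]
For $j\in J_l$, Lemma \ref{lem:tail}(a) gives $b_j\le3l\mu_j\le3lM/2^l$. The subtracted terms therefore total at most $3M\sum_{l\ge\ell}l^{-3}$, and $M\le\RP$.
\end{proof}

These two lemmas lead to the main theorem of the section.

\begin{theorem}\label{thm:ind}
Suppose that the agents are i.i.d., and that the item values are independent with distributions in $\cD_0$, for example with monotone hazard rates. Then $\BURN\le20\,\RP$. Moreover, as $K\to\infty$,
\[
\BURN\le\Big(1+O\Big(\frac{\log\log K}{\log K}\Big)\Big)\RP ,
\]
with an absolute implied constant.
\end{theorem}
\begin{proof}
We begin with the constant bound. For $0\le t<n$, let
\[
p_j(t)=\Pr\{v_j>2g(t)\},\qquad \pi_t=1-2^{-1/(t+1)} .
\]
By Markov's inequality and independence, $\prod_{j\notin S_t}(1-p_j(t))\ge1/2$. Hence at most $t$ items outside $S_t$, and at most $2t$ items in all, have $p_j(t)>\pi_t$.

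Let $t_j$ be the largest $t<n$ with $p_j(t)\le\pi_t$. It exists because $t=0$ qualifies. At most $2t$ items have $t_j<t$. It follows that $\sum_j\gamma(t_j)\le2\sum_{t\ge0}\gamma(t)$ for every nonnegative nonincreasing function $\gamma$.

Set $w_j=6g(t_j)$. Then $|w|\le12\,\RP$ by Lemma \ref{lem:rp}. By \eqref{eq:class}, $\Pr\{v_j>w_j\}\le\pi_{t_j}^3$. Since $\pi_0=1/2$ and $\pi_t\le(\ln2)/(t+1)$,
\[
\Pr\{v\not\le w\}\le2\Big(\frac18+(\ln2)^3\sum_{s\ge2}s^{-3}\Big)<0.4 .
\]
Lemma \ref{lem:boxind} gives $\BURN\le20\,\RP$.

For the asymptotic bound, take
\[
\ell=\Big\lfloor\frac{\log K}{2}\Big\rfloor,\qquad
c=\frac{\ell+2\log\ell}{\ell-5\log\ell},\qquad
w_j=\begin{cases}6\ell\mu_1,&j<2^\ell,\\ c\,b_j,&j\ge2^\ell .\end{cases}
\]
For $j<2^\ell$, Lemma \ref{lem:tail}(a) gives $\Pr\{v_j>w_j\}\le4^{-\ell}$. The expression defining $c$ is decreasing for large $\ell$. So for $j\in J_l$ with $l\ge\ell$, inequality \eqref{eq:class} gives $\Pr\{v_j>w_j\}\le q_l^{\,c}\le2^{-l}l^{-2}$. Therefore
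\[
\Pr\{v\not\le w\}\le2^{-\ell}+\sum_{l\ge\ell}l^{-2}=O(1/\ell).
\]
Since $\mu_1\le4^{-\ell}M\le4^{-\ell}\RP$, Lemma \ref{lem:quantile} yields
\[
|w|\le\big(6\ell\,2^{-\ell}+c\,(1+O(\ell^{-2}))\big)\RP=\big(1+O((\log\ell)/\ell)\big)\RP .
\]
Lemma \ref{lem:boxind} completes the proof.
\end{proof}

When good items are plentiful, as in \cite{GZ}, Lemma \ref{lem:quantile} also controls their pointwise ratio to the optimal matching. Write $SW_{\mathrm{OPT}}(A)$ and $SW_{\RP}(A)$ for the two welfares on the instance $A$, and read $0/0$ as $1$.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:ind}, suppose that all values lie in $[0,1]$ and that $M=\Omega(n)$. Then $\E[SW_{\mathrm{OPT}}(A)/SW_{\RP}(A)]\to1$ as $n\to\infty$.
\end{corollary}
\begin{proof}
Take $\ell=\lfloor\log n-\log\log n\rfloor$, so that $q_\ell=n^{-1+o(1)}$. By \eqref{eq:class}, some $c=1+o(1)$ satisfies $\Pr\{v_j>cb_j\}\le1/(n\log n)$ for all $j\ge2^\ell$. Hence
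\[
\E\,SW_{\mathrm{OPT}}(A)\le\sum_j\E\max_ia_{ij}\le2^\ell+c\sum_{j\ge2^\ell}b_j+\frac{n}{\log n}\le\RP+o(n).
\]
The agent in position $t$ gets at least her $t$-th best item. So, as used in \cite{GZ}, $SW_{\RP}(A)\ge\frac1n\sum_{i,j}a_{ij}$. In particular the ratio never exceeds $n$. By Hoeffding's inequality, $SW_{\RP}(A)\ge M/2$ except with probability $e^{-\Omega(n^2)}$. The expected ratio is thus at most $1+o(n)/M+ne^{-\Omega(n^2)}$.
\end{proof}

Finally, the rate in Theorem \ref{thm:ind} cannot be improved.

\begin{theorem}\label{thm:rate}
There are priors with independent values, each exponential or identically zero, for which $K$ is arbitrarily large and
$\BIC\ge(1+\Omega(\log\log K/\log K))\,\RP$.
\end{theorem}
\begin{proof}
Let $L$ be large. For $l=1,\dots,L$, block $l$ consists of $k_l=2^{L+l}$ items with exponential values of mean $1/k_l$. All other items are worthless. Then $K=L2^{L+1}$. Put $Q=\sum_l\ln k_l=\Theta(L^2)$.

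We first show that $\RP\le Q+O(L)$. Consider a step at which $l$ is the first block that is not exhausted, and suppose that $r$ of its $k=k_l$ items remain. Let $\tau=\frac34(\ln k)/k$. Some item of a later block has value at least $\tau$ with probability at most
\[
\sum_{d\ge1}2^dk\cdot k^{-(3/4)2^d}\le\frac12 .
\]
Independently, some remaining item of block $l$ has value above $\tau$ with probability at least $\frac12\min\{1,rk^{-3/4}\}$. The expected number of steps at which $l$ is the first block not exhausted is therefore at most $\sum_{r=1}^k4(1+k^{3/4}/r)=O(k)$. Summing over the blocks up to $l$, block $l$ is exhausted after $O(k_l)$ steps in expectation.

An item $j$ of block $l$ is taken at a value of at most $(\ln k_l)/k_l$ plus the sum of $(a_{ij}-(\ln k_l)/k_l)_+$ over the agents $i$ to whom it is available. Given the past, each term has mean $k_l^{-2}$. So the item contributes at most $(\ln k_l+O(1))/k_l$, which proves the claim.

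We now construct a pseudo-market on the valuable items. The function
\[
z\mapsto\E\max_j(\ln v_j-z_j)+\sum_je^{z_j}
\]
is differentiable and tends to infinity with $\|z\|$. At a minimizer, $p_j=e^{z_j}$ equals the probability that $j$ maximizes $v_j/p_j$. In particular $\sum_jp_j=1$.

Approach the agents in turn. Let each choose one valuable item $j$ and receive a probability share $(1-1/L)/(np_j)$ of it. Once any item has too little supply left to be offered, give nothing to all later agents. An agent's options depend only on her predecessors, so this mechanism is truthful. Fix $L$ and let $n\to\infty$. The total demand for each item converges in probability to $1-1/L$. Hence the expected welfare converges to $(1-1/L)\,\E\max_jv_j/p_j$.

Let $y=Q+\frac12L\ln L$, and let $P_l$ be the sum of $p_j$ over block $l$. Applying Jensen's inequality within blocks and then across blocks,
\[
\sum_j\Pr\{v_j>yp_j\}\ge\sum_le^{\ln k_l-yP_l}\ge Le^{(Q-y)/L}=\sqrt L .
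\]
By independence, $\E\max_jv_j/p_j\ge(1-e^{-\sqrt L})\,y$. For large $n$ the welfare is thus at least $Q+\frac12L\ln L-O(L)$. The ratio is $1+\Omega((\ln L)/L)$, and $L=\Theta(\log K)$.
\end{proof}

\section{Correlated Random Values}
We now allow an agent's values for different items to be dependent. Following Borell \cite{Borell}, a distribution $P$ is \emph{log-concave} if
\[
P(aX+(1-a)Y)\ge P(X)^aP(Y)^{1-a}
\]
for nonempty Borel sets $X,Y$ and $0<a<1$. It is \emph{$(-\lambda)$-concave} if this holds with right-hand side $(aP(X)^{-\lambda}+(1-a)P(Y)^{-\lambda})^{-1/\lambda}$. Distributions with log-concave densities, and their linear images, are log-concave. Examples are the uniform distribution on a convex body, and a Gaussian with any covariance conditioned on $\R_+^n$.

\begin{lemma}\label{lem:class}
\begin{enumerate}
\item[(a)] Log-concave distributions on $\R_+^n$ belong to $\cD_0$, and $(-\lambda)$-concave ones belong to $\cD_\lambda$.
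\item[(b)] The class $\cD_\lambda$ is closed under continuous, nondecreasing, positively homogeneous maps between nonnegative orthants.
\item[(c)] If $y$ and $z$ are independent random vectors with distributions in $\cD_\lambda$, then the distribution of $(y,z)$ is in $\cD_\lambda$.
\end{enumerate}
\end{lemma}
Thus $\cD_\lambda$ contains every factor model built from independent $(1-\lambda)$-strongly regular factors by nonnegative linear combinations, maxima and minima.

\begin{proof}
For (a), take $X=cG$, $Y=\R_+^n$ and $a=1/c$, and note that $aX+(1-a)Y\subseteq G$. For (b), preimages of upper sets are upper sets, and taking preimages commutes with dilation.

For (c), let $\Psi_c(q)=\phi_\lambda^{-1}(\phi_\lambda(q)/c)$, an increasing bijection of $[0,1]$. Condition \eqref{eq:class} says that $\Pr(G)\ge\Psi_c(\Pr(cG))$. Given an upper set $G$ in the product, write $G_z$ for its section at $z$. The function $F(z)=\Pr_y\{y\in cG_z\}$ is nondecreasing, and is lower semicontinuous by Fatou's lemma. So each $\{F>s\}$ is an upper set. Put $\sigma(s)=\Pr\{F(z/c)>s\}$. Then $\Pr(cG)=\int_0^1\sigma(s)\,ds$, whereas
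\[
\Pr(G)\ge\E\Psi_c(F(z))=\int_0^1\Pr\{F(z)>s\}\,d\Psi_c(s)\ge\int_0^1\Psi_c(\sigma(s))\,d\Psi_c(s).
\]
It remains to bound the last integral below by $\Psi_c(\int_0^1\sigma)$. By approximation from below, we may assume that $\sigma$ is a nonincreasing step function with positive integral.

Let $\Gamma_0\subseteq[0,1]^2$ be the staircase under $\sigma$. Let $\Gamma_t$ be its image when $\Psi_{e^t}$ is applied to both coordinates, and let $h(t)$ be the area of $\Gamma_t$. The integral in question is $h(\ln c)$. As $t$ grows, a coordinate $q$ moves at speed $q\psi(q)$, where $\psi(q)=(1-q^\lambda)/\lambda$, or $\psi(q)=\ln(1/q)$ if $\lambda=0$. The function $\psi$ is convex and decreasing, and $\psi(a)+\psi(b)\ge\psi(ab)$.

Let $\alpha(s)$ and $\beta(r)$ be the column heights and row widths of $\Gamma_t$. Summing over the moving edges of the staircase gives
\[
h'=\iint_{\Gamma_t}\big[\psi(\alpha(s))+\psi(\beta(r))\big]\,ds\,dr
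\ \ge\ \iint_{\Gamma_t}\psi\big(\alpha(s)\beta(r)\big)\,ds\,dr\ \ge\ h\,\psi(h).
\]
The last step uses Jensen's inequality and $\iint_{\Gamma_t}\alpha\beta\le h^2$. (This is a case of the tensorization inequality of Lata{\l}a and Oleszkiewicz \cite{LO}.) Equivalently, $(\phi_\lambda(h))'\le-\phi_\lambda(h)$. Hence $h(\ln c)\ge\Psi_c(h(0))$.
\end{proof}

The box bound survives correlation, up to a constant factor.

\begin{lemma}\label{lem:boxcor}
Let $w\in\R_+^n$ satisfy $\Pr\{v\not\le w\}\le1/16$. If $D\in\cD_0$, then $\BURN\le2|w|$. If $D\in\cD_\lambda$, then $\BIC\le12|w|/(1-\lambda)$.
\end{lemma}
\begin{proof}
Take $U$ and $x$ from Lemma \ref{lem:menu}. Suppose first that $D\in\cD_0$. Fix $y>0$, and let $G=\{U>y\}$ and $q=\Pr\{v\in G\}$. We claim that
\begin{equation}\label{eq:shift}
\Pr\{(v-w)_+\in G\}\le q/2 .
\end{equation}
This is clear for $q=0$. Since $0\notin G$, the left-hand side is at most $1/16$, so it also holds for $q\ge1/8$.

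Otherwise let $T=\log_4(1/q)>1$. By \eqref{eq:class}, $\Pr\{v\not\le Tw\}\le16^{-T}=q^2$. If $v\le Tw$, then $(v-w)_+\le(1-1/T)v$. In that case $(v-w)_+\in G$ implies $v\in\frac{T}{T-1}G$, an event of probability at most $q^{1+1/T}=q/4$. Since $q^2+q/4\le q/2$, the claim follows.

Integrating \eqref{eq:shift} over $y$ gives $\E U((v-w)_+)\le\frac12\E U(v)$. By \eqref{eq:menu}, $\E U(v)\le2|w|$.

Now let $D\in\cD_\lambda$ and suppose that there are no charges. Let $m$ be a median of $U(v)$. With probability at least $1/4$, both $U(v)\ge m$ and $v\le w$ hold. On this event \eqref{eq:menu} gives $m\le w\cdot x(v)$. Hence $m\le4|w|$. Since $U$ is homogeneous, Lemma \ref{lem:tail}(b) finishes the proof.
\end{proof}

\begin{theorem}\label{thm:cor}
Suppose that the agents are i.i.d.\ with prior $D$, and let $L=\lceil\log n\rceil$. If $D\in\cD_0$, in particular if $D$ is log-concave, then
\[
\BURN\le24\ln\big(16(L+1)\big)\,\RP=O(\log\log n)\,\RP .
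\]
If $D\in\cD_\lambda$ with $0<\lambda<1$, then
\[
\BIC\le\frac{144}{1-\lambda}\,\phi_\lambda\Big(\frac1{16(L+1)}\Big)\RP=O_\lambda(\log^\lambda n)\,\RP .
\]
\end{theorem}
\begin{proof}
Put item $j$ in the group $I_l$ if $l\ge0$ is the first index with $j\in S_{2^l}$. Since $S_{2^L}=[n]$, the groups $I_0,\dots,I_L$ partition the items. They satisfy
\[
|I_l|\le2^l,\qquad \E\max_{j\in I_l}v_j\le g(\lfloor2^{l-1}\rfloor).
\]
Let $q=1/(16(L+1))$, and set $w_j=3\phi_\lambda(q)\,g(\lfloor2^{l-1}\rfloor)$ for $j\in I_l$. Applying Lemma \ref{lem:tail}(a) to the maximum of each group gives $\Pr\{v\not\le w\}\le1/16$. Because $g$ is nonincreasing,
\[
|w|\le3\phi_\lambda(q)\Big(g(0)+\sum_{l\ge1}2^lg(2^{l-1})\Big)\le12\phi_\lambda(q)\sum_{t\ge0}g(t)\le12\phi_\lambda(q)\,\RP .
\]
Both statements now follow from Lemma \ref{lem:boxcor}.
\end{proof}

Against truthful ordinal mechanisms the dependence on $n$ disappears. The reason is that their incentive constraints hold separately at each value threshold.

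\begin{theorem}\label{thm:ord}
For each $0\le\lambda<1$ there is a constant $C_\lambda$ such that $\ORD\le C_\lambda\RP$ for i.i.d.\ agents with any prior in $\cD_\lambda$. One can take $C_0=16$.
\end{theorem}
\begin{proof}
We first choose $c=c(\lambda)\ge1$ so that every upper set $G$ with $q=\Pr(G)\le1/2$ satisfies
\begin{equation}\label{eq:dilate}
\Pr(cG)\le q/(2c).
\end{equation}
For $\lambda=0$, the choice $c=4$ works. For $\lambda>0$, condition \eqref{eq:class} gives $\Pr(cG)\le q\,(c(1-2^{-\lambda}))^{-1/\lambda}$. Since $1/\lambda>1$, any sufficiently large $c$ works.

Fix a truthful ordinal mechanism, with expected welfare $W<\infty$. Let $x^i(\succ)$ be the expected allocation of agent $i$ when she reports the ranking $\succ$. Let $\succ_v$ be the ranking induced by $v$, and define
\[
x(v)=\sum_ix^i(\succ_v),\qquad f(T)=\sum_i\max_{\succ}\sum_{j\in T}x^i_j(\succ)\quad(T\subseteq[n]).
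\]
Then $\E x_j(v)\le1$, the set function $f$ is nondecreasing with $f(\emptyset)=0$, and $\sum_{j\in T}x_j(v)\le f(T)$.

Let $T_\tau=\{j:v_j>\tau\}$. The ranking $\succ_v$ is consistent with the valuation that is one on $T_\tau$ and zero elsewhere. Truthfulness for that valuation gives $\sum_{j\in T_\tau}x_j(v)=f(T_\tau)$. Consequently
\[
W=\int_0^\infty F(\tau)\,d\tau,\qquad\text{where } F(\tau)=\E f(T_\tau).
\]

Fix $\tau>0$. Let $h(\tau)$ be the least $t$ with $g(t)\le\tau/2$, and put $S=S_{h(\tau)}$. By Markov's inequality, $T_\tau\setminus S$ is nonempty with probability at most $1/2$. So for each $y\ge0$, the upper set $G=\{v:f(T_\tau\setminus S)>y\}$ has probability at most $1/2$. Its dilation is $cG=\{v:f(T_{c\tau}\setminus S)>y\}$. Integrating \eqref{eq:dilate} over $y$ gives
\[
\E f(T_{c\tau}\setminus S)\le\frac{\E f(T_\tau\setminus S)}{2c}\le\frac{F(\tau)}{2c}.
\]
It follows that
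\[
F(c\tau)=\E\sum_{j\in T_{c\tau}}x_j(v)\le|S|+\E f(T_{c\tau}\setminus S)\le h(\tau)+\frac{F(\tau)}{2c}.
\]
Finally, $\int_0^\infty h(\tau)\,d\tau=2\sum_tg(t)\le2\,\RP$. Integrating over $\tau$ yields $W/c\le2\,\RP+W/(2c)$, that is, $W\le4c\,\RP$.
\end{proof}

Our last theorem shows that Theorem \ref{thm:cor} is tight. By Theorem \ref{thm:ord}, every truthful ordinal mechanism suffers a loss of the same order on these priors.

\begin{theorem}\label{thm:lower}
Fix $0\le\lambda<1$. For every large $n$ there is a prior in $\cD_\lambda$, log-concave if $\lambda=0$, with the following property. Some truthful mechanism, which has no charges and always outputs a perfect matching, obtains $\Omega(\log\log n)\,\RP$ if $\lambda=0$, and $\Omega_\lambda(\log^\lambda n)\,\RP$ if $\lambda>0$.
\end{theorem}
\begin{proof}
Let $\eta_1,\eta_2,\dots$ be i.i.d.\ with $\Pr\{\eta_l>1+t\}=\phi_\lambda^{-1}(t)$ for $t\ge0$. Their mean is $\theta=1+1/(1-\lambda)$. Fix an integer $B\ge2\theta+1$. Let $L=\Theta_\lambda(\log n)$ be the largest integer with $LB^{L+1}\le n$.

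For $l=1,\dots,L$, block $l$ consists of $k_l=B^l$ items, all of which the agent values at $\eta_l/k_l$. The remaining items, at least $n/2$ of them, are worthless. This prior is in $\cD_\lambda$ by Lemma \ref{lem:class}. For $\lambda=0$ it is a linear image of independent shifted exponentials, and so is log-concave.

Consider a step of Random Priority at which $l$ is the first block that is not exhausted. The agent's expected value is at most $\sum_{s\ge l}\theta/k_s\le2\theta/k_l$. She picks from block $l$ unless $\eta_s\ge B^{s-l}$ for some $s>l$. By Markov's inequality, that event has probability at most $\theta/(B-1)\le1/2$. There are therefore at most $2k_l$ such steps in expectation. Summing over $l$ gives $\RP\le4\theta L$.

The competing mechanism reserves a distinct worthless item for each of the first $\lfloor n/2\rfloor$ agents, and approaches these agents in turn. Each chooses a block $l$ that is not exhausted, if there is one. With probability $Lk_l/(2n)$ she receives the first remaining item of that block, and otherwise her reserved item. The other agents receive the leftover items in a fixed order. An agent's options depend only on her predecessors, so the mechanism is truthful.

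If $Y_l$ items of block $l$ go to the first $\lfloor n/2\rfloor$ agents, then $\E\sum_lY_l/k_l\le L/4$. Hence each of these agents finds at least $L/2$ blocks available with probability at least $1/2$. Her utility is $L/(2n)$ times the largest $\eta_l$ among the available blocks. Given $L/2$ or more blocks, this maximum exceeds $\phi_\lambda(1/L)$ with probability at least $1-e^{-1/2}$. The expected welfare is thus $\Omega(L\,\phi_\lambda(1/L))$, which proves the theorem.
\end{proof}

\section{Conclusion}
For i.i.d.\ agents with independent, monotone hazard rate values, neither knowledge of the prior, nor cardinal reports, nor costly screening improves on Random Priority by more than a constant factor. The relative improvement vanishes when no item dominates. Under log-concave correlation the largest improvement has order $\log\log n$, and truthful ordinal mechanisms cannot attain it.

Neither of the two standing assumptions can simply be dropped. If agents may have different priors, then every fixed instance is a product of point masses, and the $\Omega(\sqrt n)$ bound of \cite{FFZ} applies.

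Without regularity, let item $1$ have value $n^2$ with probability $1/n$ and value $2$ otherwise, and let all other items have value $1$. Then $\RP=O(n)$. Offer the agents in turn either an ordinary item or a one-third chance of item $1$, until someone takes the lottery. An agent with value $2$ declines the lottery while an ordinary item remains. So this truthful mechanism obtains $\Omega(n^2)$.

Two questions remain open. The first is the best constant in Theorem \ref{thm:ind}. The second is which forms of weak correlation preserve asymptotic optimality.

\end{document}
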